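# The optimal exponential rate of the misranking error, and the tradeoff between explorations and repetitions, in stochastic models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inputs of a stochastic model are to be ranked by their first-order Sobol indices with at most $T$ runs. Mazo balanced explorations and repetitions by minimizing a bound of order $1/T$ on the misranking error of pick-freeze estimators. Here the error itself is optimized. The inputs are independent with continuous laws, the output has a square-integrable envelope, and one borderline case is excluded. Among consistent procedures whose runs follow the input law on average, the best exponential rate of the error is shown to be a Kullback–Leibler distance $\Gamma$. A cyclic design attains it when two parameters grow slowly enough. For bounded models that are continuous almost everywhere, these parameters can be set without knowing the model. With $p$ inputs, pick-freeze estimators with a diverging number of explorations reach at most $3\Gamma/(p+1)$, even if an oracle chooses the number of repetitions. For outputs in $[-1,1]$ and a given gap between the indices, the design also satisfies a uniform bound $Ce^{-cT/m}$, where the number of repetitions $m$ may diverge arbitrarily slowly. No procedure of the class combines the optimal rate with uniform bounds of the form $Ce^{-cT}$.

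**Key words.** Sobol indices, stochastic model, misranking error, large deviations, tradeoff.

**AMS subject classifications.** 62G20, 60F10, 65C05

## 1. Introduction

Sobol indices are often computed in order to sort the inputs of a model by importance. When the model is stochastic, the runs may be spent on new input values (explorations) or on values already used (repetitions). Mazo [11] studied this choice for pick-freeze estimators with $n$ explorations, $m$ repetitions and $T=(p+1)nm$ runs. His criterion is the misranking error (MRE), the expected total discrepancy between estimated and true ranks. For outputs whose envelope has eight moments, he proved that $\mathrm{MRE}\le v(m)/T$ for an explicit convex function $v$. His Theorem 4.7 states that a two-stage procedure asymptotically achieves the smallest of these bounds.

Related work on allocation uses the mean squared error. Sun, Apley and Staum [15] optimized the number of repetitions of an unbiased estimator of the variance of a conditional expectation. Kouye and Mazo [10] treated regularized nested estimators of Sobol indices, and Zhang and Chen [17] compared nested and pick-freeze estimators under a common budget. Asymptotic efficiency for a given design is studied in [7, 9]. Exponential inequalities for pick-freeze estimators with bounded outputs appear in [4]. To our knowledge, none of these works determines how small the MRE can be.

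For the comparison of finitely many means, the analogous question is answered through large deviations [5]. There the allocation that is best for a given instance cannot in general be matched by a single algorithm [3, 6]. The present problem differs in two ways. There is a continuum of inputs, and the quantities to be compared are quadratic in the mean output.

We find the best exponential rate of the MRE among *balanced* consistent procedures, those whose runs follow the input law on average. This class contains the pick-freeze, nested and Latin hypercube designs above, with or without a pilot stage. Under a second-moment version of Mazo's assumption and a nondegeneracy condition, the best rate is the Kullback–Leibler distance $\Gamma$ to the models with a different ranking (Theorem 4.1). Pick-freeze estimators achieve at most the fraction $3/(p+1)$ of it (Corollary 4.2). Thus, if $p\ge3$ and $\Gamma<\infty$, the oracle of [11] is beaten by an exponential factor, in the error itself. We also exhibit models at which no consistent sequential procedure, balanced or not, does better than $\Gamma$ (Proposition 4.3). Finally, a balanced procedure with vanishing worst-case error must give up any worst-case bound $Ce^{-cT}$ in order to attain $\Gamma$ (Theorem 5.1). Our procedure gives up arbitrarily little.

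Several tools are borrowed. The change of measure goes back to Bahadur [1]; see [8] for its sequential form. Designs in which two runs share at most one input value are due to Morris, Moore and McKay [14], and our estimator is an uncentered form of that in [15]. We redraw the design until it is well spread, as in rerandomization [13], using a variant of the diaphony [18]. Convexification by fast oscillations comes from control theory [16]. Random-sign alternatives are classical for quadratic functionals [2].

Section 2 defines the procedures and the rate $\Gamma$. Section 3 gives the design, Section 4 its performance, and Section 5 the tradeoff. A conclusion follows. Calculations and proofs are in the appendices.

## 2. Stochastic models and ranking procedures

### 2.1. Models and discriminators

There are $p\ge2$ independent inputs with known continuous distribution functions. Applying these functions leaves the indices unchanged, so we take $X$ uniform on $[0,1)^p$. A *model* is a Markov kernel $Q=(Q_x)$, where $Q_x$ is the law of the output $Y$ at input $x$. We say that $Q$ has *envelope* $F$ if

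$$|Y|\le F(X)\ \text{ almost surely},\qquad \int F^2<\infty. \tag{2.1}$$

This is condition (3.1) of [11], with two moments in place of eight.

Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2$, and $x_{-j}$ for $x$ without its $j$th coordinate. Put

$$g(x)=\int y\,Q_x(dy),\qquad \Pi_jg(x_j)=\int g(x)\,dx_{-j},\qquad D_j(Q)=\|\Pi_jg\|^2 .$$

Let $V_j=D_j-(\mathrm EY)^2$. The indices of the first and second kinds in [11] are $V_j/\operatorname{Var}Y$ and $V_j/\operatorname{Var}g(X)$. Both are ranked like the *discriminators* $D_j$.

### 2.2. Procedures and their errors

Given a budget $T$, a *procedure* makes at most $T$ runs. Each input $X^{(t)}$ may depend on the past and on external randomness, and the output $Y_t$ is drawn from $Q_{X^{(t)}}$. The procedure returns scores $\widehat D_1,\dots,\widehat D_p$. As in [11],

$$\mathrm{MRE}=\mathrm E\sum_j|\widehat R_j-R_j|,\qquad R_j=\sum_k\mathbf 1(D_k\le D_j),\qquad \widehat R_j=\sum_k\mathbf 1(\widehat D_k\le \widehat D_j).$$

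For a pair with $D_j>D_k$, let $\rho_{jk}=P(\widehat D_j\le\widehat D_k)$. A misordered pair makes some rank wrong and affects at most two of the indicators. Hence, if the $D_j$ are distinct,

$$\max\rho_{jk}\le \mathrm{MRE}\le2\sum\rho_{jk}, \tag{2.2}$$

where the maximum and the sum are over the pairs with $D_j>D_k$.

**Definition 2.1.** *A procedure is balanced if $\mathrm E\sum_t\mathbf 1(X^{(t)}\in A)\le T\,\mathrm{Leb}(A)$ for every model and every Borel set $A$. It is consistent for $F$ if $\rho_{jk}\to0$ as $T\to\infty$ for every model with envelope $F$ and every pair with $D_j>D_k$.*

### 2.3. The cost of a wrong ranking

Let $K(Q',Q)=\int \mathrm{KL}(Q'_x\|Q_x)\,dx$. If this is finite, then $Q'$ has the same envelope as $Q$. Its mean function is denoted by $g'$.

**Definition 2.2.** *For a pair with $D_j(Q)>D_k(Q)$, let*

$$\Gamma_{jk}=\inf\{K(Q',Q):D_j(Q')<D_k(Q')\},$$

*with $\inf\emptyset=\infty$, and let $\Gamma$ be the least $\Gamma_{jk}$. The pair is nondegenerate if*

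$$\tau_0:=\inf\{D_j(Q')-D_k(Q'):K(Q',Q)<\infty\}\neq0 .$$

Every pair with $\Gamma_{jk}<\infty$ is nondegenerate. The only case excluded is that of two indices that can be brought arbitrarily close, but not reversed, at finite cost.

The constraint defining $\Gamma_{jk}$ is not convex. Nevertheless there is an exact dual formula. Let $[y]_b=\max(-b,\min(y,b))$ and $\Lambda^b_x(\theta)=\log\int e^{\theta[y]_b}Q_x(dy)$. For $\lambda\ge0$, $u\in L^2[0,1]$ and $v\in\mathbb R$, put

$$\phi_v(x)=\Lambda_x^b\big(2\lambda(v-u(x_j))\big)-\lambda v^2+\lambda u(x_j)^2,\qquad J_b(\lambda,u)=-\int\max_{|v|\le b}\Pi_k\phi_v(x_k)\,dx_k. \tag{2.3}$$

**Proposition 2.3.** *Assume (2.1) and $D_j>D_k$.*

*(i) $\Gamma_{jk}>0$. If $F\le b$, then $\Gamma_{jk}\ge(\sqrt{V_j}-\sqrt{V_k})^2/(4b^2)$.*

*(ii) If $F\le b$, then $\Gamma_{jk}\ge J_b(\lambda,u)$ for all $\lambda$ and $u$.*

*(iii) Let the pair be nondegenerate and let $\gamma<\Gamma_{jk}$. For every large enough $b$, and for every $b\ge\sup F$, there are $\lambda\ge0$ and a continuous $u$ such that $J_b(\lambda,u)>\gamma$.*

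Thus $\Gamma_{jk}=\sup J_b$ for a nondegenerate pair in a model bounded by $b$. The following examples are computed in Appendix A. Let $s=1$ on $[0,1/2)$ and $s=-1$ on $[1/2,1)$.

**Example 1.** *Let $Q^\circ$ have outputs $\pm1$ and mean $s(x_1)/2$. Then $\Gamma_{12}=\Gamma^\circ:=\frac14\log\frac43$.*

**Example 2.** *Let $u_0=s(x_1)$. Let $v_0=2$ if $x_2<1/5$ and $v_0=-1/2$ otherwise. Let $Q^{(a)}$ be the model*

$$Y=u_0+v_0+\frac{\zeta}{u_0-v_0},$$

*where $\zeta=\pm1$ has mean $a$ and is independent of $X$. For $|a|\le1/5$, the difference $D_1-D_2$ has the sign of $a$. For $0<a\le1/5$, $\Gamma_{12}=-\frac12\log(1-a^2)$.*

## 3. The design and its estimators

Fix an integer $m\ge2$ and a clipping level $b>0$. Let $n=\lfloor T/m\rfloor$ and assume $n\ge pm$. Each input receives $n$ values (explorations), and each value is used $m$ times (repetitions). Unlike in [11], a repetition reuses the value of one input and changes all the others. Every run then serves all $p$ indices.

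The runs are labelled by $t=(l,r)\in\mathbb Z_n\times\{1,\dots,m\}$. Given numbers $\xi_{j,i}\in[0,1)$, for $1\le j\le p$ and $i\in\mathbb Z_n$, set

$$X^{(l,r)}_j=\xi_{j,\,l+jr}.$$

The $m$ runs that use $\xi_{j,i}$ form the *line* $L_{j,i}=\{(l,r):l+jr\equiv i\}$. Let $d=1+(p-1)m$. Let $z_{j,i}\in[0,1)^d$ consist of $\xi_{j,i}$ followed by the vectors $X^{(t)}_{-j}$, $t\in L_{j,i}$, in increasing order of $r$. With $\mathrm e(y)=\exp(2\pi\sqrt{-1}\,y)$, define

$$W=\sum_{j=1}^p\ \sum_{h\in\mathbb Z^d\setminus\{0\}}2^{-|h|_1}\Big|\frac1n\sum_{i}\mathrm e(h\cdot z_{j,i})\Big|^2,\qquad \omega=\frac{4p^2m\,3^d}{n}.$$

Since $\sum_{h\in\mathbb Z}2^{-|h|}\mathrm e(hy)=3/(5-4\cos2\pi y)$, the statistic $W$ can be computed as a finite sum. This takes no model run.

**Algorithm 3.1.** *Rank the inputs with a cyclic design.*

1. Draw the $\xi_{j,i}$ independently and uniformly. Redraw all of them until $W\le\omega$.
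2. Run the model once at each $X^{(t)}$. Let $Y_t$ be the output clipped to $[-b,b]$.
3. Return
$$\widehat D_j=\frac1{nm(m-1)}\sum_{i\in\mathbb Z_n}\ \sum_{t\ne t'\in L_{j,i}}Y_tY_{t'},\qquad j=1,\dots,p .$$

**Proposition 3.1.** *Each draw in Step 1 is accepted with probability at least $1/2$, and the algorithm is balanced. Let $Q$ be any model whose clipped outputs are bounded by $B\le b$. Let $\Delta$ be the value of $D_j-D_k$ for the clipped model. If $\Delta>0$, then*

$$\rho_{jk}\le2\exp\Big(-\frac{n\Delta^2}{32(p+1)B^4}\Big). \tag{3.1}$$

For outputs in $[-1,1]$ and $b\ge1$, this is a finite-sample guarantee of the form $Ce^{-cT/m}$, which needs no regularity. If only $\mathrm EY^2<\infty$, the mean of the clipped model converges to $g$ in $L^2$ as $b\to\infty$. Hence the algorithm is consistent for every envelope as soon as $b\to\infty$ and $n/b^4\to\infty$.

## 4. Performance

### 4.1. The optimal exponent

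**Theorem 4.1.** *Let $Q$ have envelope $F$ and let $D_j>D_k$.*

*(i) Every balanced procedure that is consistent for $F$ satisfies*

$$\limsup_{T\to\infty}-\frac1T\log\rho_{jk}\le\Gamma_{jk}.$$

*(ii) If the pair is nondegenerate, Algorithm 3.1 satisfies*

$$\liminf_{b\to\infty}\ \liminf_{m\to\infty}\ \liminf_{T\to\infty}-\frac1T\log\rho_{jk}\ge\Gamma_{jk}.$$

*Moreover, there are sequences $m_T,b_T\to\infty$, depending on $Q$, for which the algorithm is consistent for every envelope and*

$$\lim_{T\to\infty}-\frac1T\log\rho_{jk}=\Gamma_{jk}. \tag{4.1}$$

*(iii) Suppose in addition that $F$ is bounded and that $x\mapsto Q_x$ is weakly continuous at almost every $x$. Then (4.1) holds for all sequences $m_T,b_T\to\infty$ with $m_T=o(\log T)$.*

*If the discriminators are distinct and all pairs are nondegenerate, (i)–(iii) also hold with $\mathrm{MRE}$ and $\Gamma$ in place of $\rho_{jk}$ and $\Gamma_{jk}$.*

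Parts (i) and (ii) identify the optimal exponent without any regularity of the model. Part (iii) provides one procedure, for instance $m=b=\lceil\log\log T\rceil$, that is optimal at all the models concerned. It has no pilot stage and does not use the bound on the outputs.

### 4.2. Comparison with pick-freeze designs

In [11], the model is run $m$ times at each of $n(p+1)$ points. The score of input $j$ is $n^{-1}\sum_i\bar Y^{(i)}_0\bar Y_j^{(i)}$. Here $\bar Y_0^{(i)}$ and $\bar Y_j^{(i)}$ are the mean outputs at two random points that share their $j$th coordinate only. Denote the resulting error probability by $\rho_{jk}^{\rm PF}(n,m)$.

**Corollary 4.2.** *Assume (2.1) and $D_j>D_k$. For every sequence $n_T\to\infty$,*

$$\limsup_{T\to\infty}-\frac1T\log\ \min_{n\ge n_T,\ (p+1)nm\le T}\rho^{\rm PF}_{jk}(n,m)\le\frac{3}{p+1}\,\Gamma_{jk}.$$

*The same bound holds when $(n,m)$ is chosen from a separate pilot sample, provided that $n\to\infty$ in probability. For the pair $(1,2)$ of Example 1, the constant $3$ can be replaced by $2$.*

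By (2.2), the exponent of the MRE of these estimators is at most $3\Gamma/(p+1)$. Under the conditions of (4.1), Algorithm 3.1 therefore multiplies their exponent by at least $(p+1)/3$. For $p=2$ it is never worse, and it is strictly better in Example 1.

### 4.3. Procedures that are not balanced

A sequential procedure may concentrate its runs in informative regions. This does not improve the exponent at every model.

**Proposition 4.3.** *Let $0<a\le1/5$ in Example 2. Every procedure that is consistent for $F\equiv4$, balanced or not, satisfies $\limsup-T^{-1}\log\rho_{12}\le\Gamma_{12}$ at $Q^{(a)}$.*

These models satisfy the conditions of Theorem 4.1 (iii). There, Algorithm 3.1 is optimal among all consistent sequential procedures.

## 5. The tradeoff between explorations and repetitions

The guarantee (3.1) deteriorates as $m$ grows, while (4.1) is obtained with $m\to\infty$. This conflict is not particular to Algorithm 3.1. Let $\mathcal E_T(\Delta)$ be the supremum of the probability of misordering inputs 1 and 2, over the models with outputs $\pm1$ and $|D_1-D_2|\ge\Delta$.

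**Theorem 5.1.** *Consider a balanced procedure such that $\mathcal E_T(\Delta)\to0$ for every $\Delta>0$. Let*

$$\ell=\Gamma^\circ-\liminf_{T\to\infty}\Big(-\frac1T\log\rho_{12}(Q^\circ)\Big)$$

*be its loss of exponent in Example 1.*

*(i) For every $\Delta\in(0,1)$,*

$$\limsup_{T\to\infty}-\frac1T\log\mathcal E_T(\Delta)\le32\,\ell\,\log\frac6{1-\Delta}.$$

*(ii) If the inputs are chosen without looking at the outputs, the number $N_2$ of distinct values given to the second input satisfies $\limsup\mathrm EN_2/T\le32\,\ell$.*

Suppose that such a procedure attains the optimal exponent, so that $\ell=0$. By (i), its worst-case error is $e^{-o(T)}$ at best. By (ii), if its design is fixed in advance, its average number of repetitions $T/\mathrm EN_2$ diverges. Conversely, Algorithm 3.1 has $\ell=0$ and worst-case error at most $2e^{-cT/m_T}$, however slowly $m_T$ diverges. The two requirements are therefore reconciled as far as they can be.

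## 6. Conclusion

The optimal exponential rate of the misranking error was found for balanced consistent procedures, and a design attaining it was given. Explorations determine the worst-case guarantee, while repetitions make that guarantee compatible with the optimal rate.

The comparison with pick-freeze designs is asymptotic. The acceptance rule has an effect only when $n$ is large compared with $3^d$, and no superiority is claimed for small budgets. The exponents achievable by unbalanced procedures at general models remain to be determined, as does the exact loss caused by a fixed $m$.

## Appendix A. Calculations of two exponents

Let $\mathrm{kl}(a',a)$ be the Kullback–Leibler divergence between the laws on $\{-1,1\}$ with means $a'$ and $a$. Then $\mathrm{kl}(0,a)=-\frac12\log(1-a^2)$.

### A.1. Example 1

Let $0<\eta<1/4$ and let $\sigma:[0,1)\to\{-1,1\}$ be measurable. Let $Q^\sigma$ have outputs $\pm1$ and mean

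$$g^\sigma(x)=(\tfrac14-\eta)s(x_1)+\tfrac14\sigma(x_2).$$

The set where $s(x_1)=\sigma(x_2)$ has measure $1/2$. Hence

$$K(Q^\sigma,Q^\circ)=K_\eta:=\tfrac12\mathrm{kl}(\tfrac12-\eta,\tfrac12)+\tfrac12\mathrm{kl}(-\eta,\tfrac12)\longrightarrow\Gamma^\circ\quad(\eta\to0). \tag{A.1}$$

Moreover,

$$D_2(Q^\sigma)-D_1(Q^\sigma)\ge\frac\eta4-\frac1{16}\Big(\int\sigma\Big)^2. \tag{A.2}$$

Taking $\sigma=s$ shows that $\Gamma_{12}\le\Gamma^\circ$.

For the reverse inequality, use Proposition 2.3 (ii) with $b=1$, $\lambda=\operatorname{artanh}(1/2)$ and $u=s/4$. Here $\Lambda^1_x(\theta)=\log\cosh(\theta+\lambda s(x_1))-\log\cosh\lambda$. With $w=4\lambda v$,

$$-\Pi_2\phi_v=\frac{w^2-\lambda^2}{16\lambda}-\frac12\log\frac{\cosh w+\cosh\lambda}2+\log\cosh\lambda .$$

The derivative in $w$ is $\frac w2\big(\frac1{4\lambda}-R(w)\big)$, where

$$R(w)=\frac{\sinh w/w}{\cosh w+\cosh\lambda}.$$

The coefficients of $1,w^2,w^4,\dots$ in the numerator and denominator have the decreasing ratios $1/(1+\cosh\lambda),1/3,1/5,\dots$. So $R(w)$ is an average of a decreasing sequence, with weights that move to later terms as $w>0$ grows. Thus $R$ decreases on $(0,\infty)$. Since $R(\lambda)=1/(4\lambda)$, the minimum of $-\Pi_2\phi_v$ is at $w=\pm\lambda$. It equals $\frac12\log\cosh\lambda=\Gamma^\circ$.

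### A.2. Example 2

The functions $u_0$ and $v_0$ are centered with unit norm. Also $|u_0-v_0|\ge1/2$ and $|Y|\le4$. Since $g=u_0+v_0+a/(u_0-v_0)$, we have $|D_1-D_2-2a|\le4a^2$, which gives the sign. For every $x$,

$$\mathrm{KL}(Q^{(-\eta)}_x\|Q^{(a)}_x)=\mathrm{kl}(-\eta,a). \tag{A.3}$$

Letting $\eta\downarrow0$ gives $\Gamma_{12}\le\mathrm{kl}(0,a)$.

Now take $b=4$, $u=u_0$ and $2\lambda=\operatorname{artanh}a<1/4$. The second derivative of $\Lambda_x^4$ is at most $4$. So the second derivative of $-\Pi_2\phi_v$ in $v$ is at least $2\lambda-16\lambda^2>0$.

At $v=v_0(x_2)$, tilting $Q_x^{(a)}$ by $e^{2\lambda(v_0-u_0)y}$ makes $\zeta$ symmetric. The tilted mean is $u_0+v_0$, so the first derivative vanishes and $v_0(x_2)$ is the minimizer. At this point,

$$\Lambda_x^4(2\lambda(v_0-u_0))=2\lambda(v_0^2-u_0^2)-\log\cosh2\lambda .$$

Integration gives $J_4(\lambda,u_0)=\log\cosh2\lambda=\mathrm{kl}(0,a)$, and Proposition 2.3 (ii) concludes.

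## Appendix B. Proofs

We use two standard facts; see [8]. For probability measures $P,P'$ and an event $A$,

$$P'(A)\log\frac1{P(A)}\le\mathrm{KL}(P'\|P)+\log2. \tag{B.1}$$

If $P_Q$ denotes the law of all the data of a procedure, external randomness included, then

$$\mathrm{KL}(P_{Q'}\|P_Q)=\mathrm E_{Q'}\sum_t\mathrm{KL}(Q'_{X^{(t)}}\|Q_{X^{(t)}}). \tag{B.2}$$

For a balanced procedure, (B.2) is at most $TK(Q',Q)$.

### B.1. Proof of Proposition 2.3

**(i)** We have $|g'(x)-g(x)|\le2F(x)\,\mathrm{TV}(Q'_x,Q_x)$. By Pinsker's inequality and dominated convergence, $K(Q',Q)\to0$ implies $\|g'-g\|\to0$. Hence $\Gamma_{jk}>0$.

If $F\le b$, Pinsker's inequality gives $K(Q',Q)\ge\|g'-g\|^2/(2b^2)$. Let $\alpha_j$ and $\alpha_k$ be the norms of the centered versions of $\Pi_j(g'-g)$ and $\Pi_k(g'-g)$. These two functions are orthogonal, so $\|g'-g\|^2\ge(\alpha_j+\alpha_k)^2/2$. Reversing the pair requires $\alpha_j+\alpha_k\ge\sqrt{V_j}-\sqrt{V_k}$, which gives the bound.

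**(ii)** Let $K(Q',Q)<\infty$ and $D_j(Q')<D_k(Q')$. Put $v=\Pi_kg'$ and $\theta(x)=2\lambda(v(x_k)-u(x_j))$. The variational inequality for the divergence gives $K(Q',Q)\ge\int(\theta g'-\Lambda^b_x(\theta))\,dx$. Moreover,

$$\int\theta g'=2\lambda\|v\|^2-2\lambda\langle u,\Pi_jg'\rangle\ge2\lambda\|v\|^2-\lambda\|u\|^2-\lambda D_j(Q')\ge\lambda\|v\|^2-\lambda\|u\|^2 .$$

Hence $K(Q',Q)\ge-\int\phi_{v(x_k)}(x)\,dx\ge J_b(\lambda,u)$.

**(iii)** *Step 1: convexity.* Let $\mathcal C\subset L^2[0,1]\times\mathbb R^2$ be the convex hull of the triples $(\Pi_jg',D_k(Q'),K(Q',Q))$ with $K(Q',Q)<\infty$. We claim that every point of $\mathcal C$ is a limit of such triples.

Take finitely many models $Q^i$ of finite cost, with means $g^i$, and weights $w_i\ge0$ summing to one. Split $[0,1)$ into intervals $A_i$ of lengths $w_i$. Define $Q^{[N]}_x=Q^i_x$ when the fractional part $\{Nx_k\}$ lies in $A_i$. The function $\mathbf 1_{A_i}(\{Nx_k\})$ converges to $w_i$ weakly-$*$ in $L^\infty$. It follows that

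$$K(Q^{[N]},Q)\to\sum_i w_iK(Q^i,Q),$$

$$D_k(Q^{[N]})=\sum_i\int\mathbf 1_{A_i}(\{Nx_k\})(\Pi_kg^i)^2\,dx_k\to\sum_i w_iD_k(Q^i).$$

Likewise, $\Pi_jg^{[N]}\to\sum_i w_i\Pi_jg^i$ almost everywhere. Domination by $\Pi_jF$ gives convergence in $L^2$. This proves the claim.

Consequently, for every real $\tau$,

$$\kappa(\tau):=\inf\{K(Q',Q):D_j(Q')-D_k(Q')<\tau\}=\inf\{c:(f,y,c)\in\mathcal C,\ \|f\|^2-y<\tau\}.$$

The second expression is convex in $\tau$. Also, $\kappa(\tau)$ is finite exactly when $\tau>\tau_0$. Since $\tau_0\ne0$, the function $\kappa$ is either finite and convex near $0$, or infinite near $0$. Choose a positive $\gamma'$ with $\gamma<\gamma'<\Gamma_{jk}=\kappa(0)$. In both cases there is $\tau>0$ with $\kappa(\tau)>\gamma'$.

*Step 2: separation.* The set $\mathcal C$ is disjoint from the open convex set

$$O=\{(f,y,c):\|f\|^2-y<\tau,\ c<\gamma'\}.$$

By the Hahn–Banach theorem, some nonzero functional $2\langle u,f\rangle-\alpha y+\beta c$ has its supremum on $O$ at most equal to its infimum on $\mathcal C$. Boundedness from above on $O$ forces $\alpha,\beta\ge0$.

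If $\alpha=0$, it also forces $u=0$, and so $\beta>0$. The supremum on $O$ is then $\beta\gamma'>0$, while the functional vanishes at the triple of $Q$. This is impossible, so we may take $\alpha=1$.

The supremum on $O$ is now $\|u\|^2+\tau+\beta\gamma'$. Put $\lambda=1/\beta$ if $\beta>0$, and $\lambda=\gamma'/\tau$ otherwise. In both cases, every $Q'$ of finite cost satisfies

$$K(Q',Q)+\lambda\big(2\langle u,\Pi_jg'\rangle-\|u\|^2-D_k(Q')\big)\ge\gamma'. \tag{B.3}$$

*Step 3: tilting.* Fix $b$. Let $v(x_k)$ be the smallest maximizer in (2.3). It is measurable, since the objective is continuous in $v$. Put $\theta(x)=2\lambda(v(x_k)-u(x_j))$ and

$$Q'_x(dy)=\exp\big(\theta(x)[y]_b-\Lambda_x^b(\theta(x))\big)\,Q_x(dy).$$

Let $\tilde g(x)=\int[y]_b\,Q'_x(dy)$ and $\delta_b=\|(F-b)_+\|$. Then $\|g'-\tilde g\|\le\delta_b$, and

$$K(Q',Q)=\int(\theta\tilde g-\Lambda_x^b(\theta))\,dx<\infty,$$

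$$\langle u,\Pi_jg'\rangle\le\langle u,\Pi_j\tilde g\rangle+\|u\|\delta_b,\qquad D_k(Q')\ge2\langle v,\Pi_k\tilde g\rangle-\|v\|^2-2\|F\|\delta_b .$$

When these relations are inserted in (B.3), the terms in $\tilde g$ cancel. We obtain

$$J_b(\lambda,u)\ge\gamma'-2\lambda(\|u\|+\|F\|)\delta_b .$$

The right-hand side exceeds $\gamma$ for large $b$, and whenever $b\ge\sup F$. Finally, $\Lambda^b_x$ is $b$-Lipschitz, so $J_b(\lambda,\cdot)$ is continuous on $L^2$. We may therefore replace $u$ by a continuous function. ∎

### B.2. Proof of Proposition 3.1

Consider first one draw, without conditioning on acceptance. It has two properties.

**(P1)** *Two distinct runs have at most one variable $\xi$ in common.* Indeed, if $(l,r)$ and $(l',r')$ share their variables for two inputs $j\ne k$, then $(j-k)(r-r')\equiv0$ modulo $n$. Since $n\ge pm$, this gives $r=r'$, and then $l=l'$. In particular, the entries of $z_{j,i}$ are distinct variables, so $z_{j,i}$ is uniform on $[0,1)^d$.

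**(P2)** *For fixed $j$, each $z_{j,i}$ shares variables with fewer than $\chi:=2pm$ of the vectors $z_{j,i'}$, itself included.* Indeed, its entries are the $\xi_{k,i+(k-j)r}$, so sharing requires $i$ and $i'$ to be at cyclic distance less than $pm$. By greedy coloring, the $z_{j,i}$ split into $\chi$ classes, each consisting of mutually independent vectors.

For $h\neq0$, these properties give $\mathrm E|n^{-1}\sum_i\mathrm e(h\cdot z_{j,i})|^2\le\chi/n$. Since $\sum_h2^{-|h|_1}=3^d$, we get $\mathrm EW\le\omega/2$. By Markov's inequality, the draw is accepted with probability at least $1/2$.

Adding a constant $c_j$ modulo one to all the $\xi_{j,i}$, for each $j$, changes neither their law nor $W$. It translates every $X^{(t)}$ by $(c_1,\dots,c_p)$. So each $X^{(t)}$ remains uniform given acceptance, and the algorithm is balanced.

Write $Y_t=f(X^{(t)},Z_t)$, where $f(x,\cdot)$ is the quantile function of the clipped output and the $Z_t$ are independent and uniform. By (P1), $\mathrm E(\widehat D_j-\widehat D_k)=\Delta$ without conditioning. Changing one output changes $\widehat D_j-\widehat D_k$ by at most $8B^2/(nm)$. One variable $Z_t$ affects one output, and one variable $\xi$ affects $m$ outputs. The sum of the squared bounds is thus

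$$\Sigma=64B^4\Big(\frac pn+\frac1{nm}\Big)\le\frac{64(p+1)B^4}n .$$

McDiarmid's inequality [12] bounds the probability of a downward deviation of size $\Delta$ by $\exp(-2\Delta^2/\Sigma)$. Conditioning on acceptance multiplies this by at most two. ∎

### B.3. Proof of Theorem 4.1

**(i)** Let $K(Q',Q)<\infty$ and $D_j(Q')<D_k(Q')$. By consistency, $P_{Q'}(\widehat D_j\le\widehat D_k)\to1$. Then (B.1) and (B.2) give $\limsup-T^{-1}\log\rho_{jk}\le K(Q',Q)$. Take the infimum over $Q'$.

**A bound used in (ii) and (iii).** Fix $b$, $\lambda\ge0$, a continuous $u$ and $\varepsilon>0$. Let $\mathcal V$ be a finite $\varepsilon$-net of $[-b,b]$. If $\bar Y_{j,i}$ is the mean of the outputs on $L_{j,i}$, then

$$\frac1{m(m-1)}\sum_{t\ne t'\in L_{j,i}}Y_tY_{t'}=\bar Y_{j,i}^2-\frac1{m(m-1)}\sum_{t\in L_{j,i}}(Y_t-\bar Y_{j,i})^2 .$$

The subtracted term lies in $[0,b^2/(m-1)]$. We also have

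$$\bar Y_{j,i}^2\ge2u(\xi_{j,i})\bar Y_{j,i}-u(\xi_{j,i})^2,\qquad \bar Y_{k,i}^2\le\max_{v\in\mathcal V}(2v\bar Y_{k,i}-v^2)+\varepsilon^2 .$$

The lower bound is additive over the runs, so it can be regrouped along the lines of input $k$. This gives

$$\widehat D_k-\widehat D_j\le\frac1{nm}\sum_i\max_{v\in\mathcal V}S_{i,v}+\varepsilon^2+\frac{b^2}{m-1},$$

where

$$S_{i,v}=\sum_{t\in L_{k,i}}\Big[2\big(v-u(X_j^{(t)})\big)Y_t-v^2+u(X_j^{(t)})^2\Big].$$

Given the design, the outputs are independent, and the lines $L_{k,i}$ are disjoint. The conditional expectation of $e^{\lambda S_{i,v}}$ is $\exp\sum_{t\in L_{k,i}}\phi_v(X^{(t)})$. Put

$$H(z_{k,i})=\max_{v\in\mathcal V}\sum_{t\in L_{k,i}}\phi_v(X^{(t)}).$$

Apply Markov's inequality and bound each maximum of exponentials by their sum. We obtain

$$\frac{\log\rho_{jk}}{nm}\le\lambda\varepsilon^2+\frac{\lambda b^2}{m-1}+\frac{\log|\mathcal V|}m+\frac1{nm}\log\mathrm E\exp\sum_iH(z_{k,i}), \tag{B.4}$$

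where the expectation is over the accepted design. Every accepted design satisfies

$$\Big|\frac1n\sum_i\mathrm e(h\cdot z_{k,i})\Big|\le(2^{|h|_1}\omega)^{1/2}\qquad(h\ne0). \tag{B.5}$$

**(ii)** Fix $m$, so that $\omega\to0$ as $T\to\infty$. The function $H$ is bounded and measurable on $[0,1)^d$. Let $\psi$ be one of its Fejér means. By (B.5), $n^{-1}\sum_i\psi(z_{k,i})\to\int\psi$ uniformly over accepted designs.

Remove the conditioning on acceptance, at the cost of a factor two, and apply Hölder's inequality to the $\chi$ classes of (P2). This yields

$$\mathrm E\exp\sum_i|H-\psi|(z_{k,i})\le2\Big(\int e^{\chi|H-\psi|}\Big)^{n/\chi}.$$

The Fejér means are uniformly bounded and converge to $H$ in $L^1$, so the last integral can be made arbitrarily close to one. Hence

$$\limsup_{T\to\infty}\frac1n\log\mathrm E\exp\sum_iH(z_{k,i})\le\int H .$$

Under the uniform law on $[0,1)^d$, the $m$ points of a line are independent given their common coordinate. Bounding the standard deviation of each average gives

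$$\frac1m\int H\le\int\max_{v\in\mathcal V}\Pi_k\phi_v+\frac{C}{\sqrt m}\le-J_b(\lambda,u)+\frac{C}{\sqrt m},$$

where $C=|\mathcal V|\max_{v\in\mathcal V}\sup|\phi_v|$. In (B.4), let $T\to\infty$, then $m\to\infty$, then $\varepsilon\to0$. We get

$$\liminf_{m\to\infty}\liminf_{T\to\infty}-\frac1T\log\rho_{jk}\ge J_b(\lambda,u).$$

Proposition 2.3 (iii) now gives the first assertion.

For the second, choose for each integer $\nu\ge2$ parameters $m^{(\nu)},b^{(\nu)}\ge\nu$ and a threshold $T_\nu$ such that, for all $T\ge T_\nu$,

$$-\frac1T\log\rho_{jk}\ge\min(\Gamma_{jk},\nu)-\frac1\nu,\qquad n\ge pm^{(\nu)},\qquad n\ge\nu\,(b^{(\nu)})^4 .$$

We may take $T_\nu$ strictly increasing. Use these parameters for $T_\nu\le T<T_{\nu+1}$. The resulting procedure is balanced and consistent by Proposition 3.1. Its exponent is at least $\Gamma_{jk}$ by construction, and at most $\Gamma_{jk}$ by (i).

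**(iii)** Let $F\le B$. For large $T$ the clipping has no effect, so (B.4) holds with $b=B$. Since $m=o(\log T)$, we have $\omega\to0$ and $nm/T\to1$.

Each $\phi_v$ is bounded and continuous almost everywhere, hence Riemann integrable. So there are trigonometric polynomials $\psi_v\ge\phi_v$ with $\int(\psi_v-\phi_v)\le\varepsilon/|\mathcal V|$. To obtain them, majorize an upper Darboux step function by a continuous periodic function and apply Weierstrass' theorem.

Let $h\in\mathbb Z^{p-1}\setminus\{0\}$. Expand the square below, and apply (B.5) to each off-diagonal term, whose frequency has norm $2|h|_1$. This gives

$$\frac1n\sum_i\Big|\frac1m\sum_{t\in L_{k,i}}\mathrm e(h\cdot X^{(t)}_{-k})\Big|^2\le\frac1m+2^{|h|_1}\sqrt\omega\to0 .$$

Each $\psi_v$ has finitely many frequencies. Therefore, uniformly over accepted designs,

$$\frac1n\sum_i\max_{v\in\mathcal V}\Big|\frac1m\sum_{t\in L_{k,i}}\psi_v(X^{(t)})-\Pi_k\psi_v(\xi_{k,i})\Big|\to0 .$$

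The function $\max_{v\in\mathcal V}\Pi_k\psi_v$ is continuous and periodic. By (B.5) and Weierstrass' theorem, its average over the $\xi_{k,i}$ converges to its integral, again uniformly. This integral is at most $-J_B(\lambda,u)+\varepsilon$. Thus every accepted design satisfies

$$\frac1{nm}\sum_iH(z_{k,i})\le-J_B(\lambda,u)+\varepsilon+o(1).$$

Insert this in (B.4), let $T\to\infty$ and then $\varepsilon\to0$, and apply Proposition 2.3 (iii). This shows that $\liminf-T^{-1}\log\rho_{jk}\ge\Gamma_{jk}$. The procedure is consistent for the envelope $B$ by (3.1), so (i) gives (4.1).

The statements on the MRE follow from (2.2). In (ii), the parameters can be chosen simultaneously for the finitely many pairs. ∎

### B.4. Proof of Corollary 4.2

Let $K(Q',Q)<\infty$ and $D_j(Q')<D_k(Q')$. Under $Q'$, the difference of the two scores is the average of the $n$ independent, identically distributed variables $\bar Y_0^{(i)}(\bar Y_j^{(i)}-\bar Y_k^{(i)})$. Their mean is $D_j(Q')-D_k(Q')<0$. By (2.1) and the Cauchy–Schwarz inequality, they are uniformly integrable over $m$. So their average is negative with probability tending to one as $n\to\infty$, uniformly in $m$.

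This event involves only $3nm$ runs, each with a uniform input. For these runs the divergence (B.2) equals $3nmK(Q',Q)\le3TK(Q',Q)/(p+1)$. Apply (B.1) and take the infimum over $Q'$.

With a pilot sample, choose $n_T\to\infty$ such that $P(n\ge n_T)\ge1/2$ for large $T$, and condition on the pilot.

In Example 1, change only the law of the $nm$ runs that enter the $\bar Y_1^{(i)}$, giving them mean $-\eta s(x_1)$. The difference of the scores then has mean $-\eta/2$. The divergence is $nm\,\mathrm{kl}(-\eta,1/2)$, and $\mathrm{kl}(0,1/2)=2\Gamma^\circ$. The same argument applies. ∎

### B.5. Proof of Proposition 4.3

By (A.3) and (B.2), the divergence of the data under $Q^{(-\eta)}$ from the data under $Q^{(a)}$ is at most $T\,\mathrm{kl}(-\eta,a)$, for every procedure. The pair is reversed in $Q^{(-\eta)}$. Apply consistency and (B.1), and let $\eta\downarrow0$. ∎

### B.6. Proof of Theorem 5.1

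Fix $0<\eta<1/4$. Split the range of $x_2$ into $M\ge T^2$ equal intervals. Let $\sigma$ take independent symmetric signs on these intervals. Let $\bar P$ be the law of the data under the random model $Q^\sigma$ of Appendix A.1. Let $N$ be the number of intervals visited by the procedure, and let $A=\{\widehat D_1\le\widehat D_2\}$.

By (A.2), $D_2-D_1\ge\eta/8$ with probability tending to one. Since $\mathcal E_T(\eta/8)\to0$, it follows that $\bar P(A)\to1$.

*Step 1: few intervals can be visited.* Let $I$ be the mutual information between $\sigma$ and the data. By (A.1), (B.2) and balance,

$$\mathrm{KL}(\bar P\|P_{Q^\circ})=\mathrm E_\sigma\mathrm{KL}(P_{Q^\sigma}\|P_{Q^\circ})-I\le TK_\eta-I .$$

By the chain rule, $I$ is the sum over the runs of the information that $Y_t$ carries about $\sigma$, given the past and $X^{(t)}$. At the first visit to an interval, its sign is still symmetric given the past. The mean of $Y_t$ given $\sigma$ then differs by $1/4$ from its mean given the past and $X^{(t)}$ alone. By Pinsker's inequality, this run contributes at least $1/32$. Thus $I\ge\bar{\mathrm E}N/32$, and (B.1) yields

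$$\limsup_{T\to\infty}\frac{\bar{\mathrm E}N}T\le32(K_\eta-\Gamma^\circ+\ell). \tag{B.6}$$

If the inputs do not depend on the outputs, monotone convergence allows us to take for $M$ a power of two so large that $\bar{\mathrm E}N\ge\mathrm EN_2-1$. Letting $\eta\to0$ in (B.6) proves (ii).

*Step 2: a few intervals may be unrepresentative.* Put $q=(1-\Delta)/6$ and build a second random model with outputs $\pm1$. Independently on each interval, its mean is $g^\sigma$ with probability $q$, and $s(x_1)$ otherwise. Let $\tilde P$ be the resulting law of the data.

If a fraction $\hat q$ of the intervals is of the first type, then $V_1\ge(1-\hat q)^2$ and $V_2\le\hat q/16$. So $D_1-D_2\ge1-3\hat q$, which is at least $\Delta$ unless $\hat q>2q$. Hoeffding's inequality gives

$$\tilde P(A)\le\mathcal E_T(\Delta)+e^{-2q^2T^2}. \tag{B.7}$$

Under both $\bar P$ and $\tilde P$, the likelihood of the data is a product over the visited intervals, up to a common factor due to the procedure. Each factor under $\tilde P$ is at least $q$ times the corresponding factor under $\bar P$. Hence

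$$\mathrm{KL}(\bar P\|\tilde P)\le\bar{\mathrm E}N\,\log(1/q).$$

By (B.1) and (B.6),

$$\limsup_{T\to\infty}-\frac1T\log\tilde P(A)\le32(K_\eta-\Gamma^\circ+\ell)\log\frac1q .$$

The last term of (B.7) is superexponentially small, so the same bound holds for $\mathcal E_T(\Delta)$. Letting $\eta\to0$ proves (i). ∎

## References

[1] R. R. Bahadur, *On the asymptotic efficiency of tests and estimates*, Sankhyā, 22 (1960), pp. 229–252.

[2] P. J. Bickel and Y. Ritov, *Estimating integrated squared density derivatives: sharp best order of convergence estimates*, Sankhyā Ser. A, 50 (1988), pp. 381–393.

[3] R. Degenne, *On the existence of a complexity in fixed budget bandit identification*, in Conference on Learning Theory, 2023.

[4] F. Gamboa, A. Janon, T. Klein, A. Lagnoux, and C. Prieur, *Statistical inference for Sobol pick-freeze Monte Carlo method*, Statistics, 50 (2016), pp. 881–902.

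[5] P. Glynn and S. Juneja, *A large deviations perspective on ordinal optimization*, in Proceedings of the Winter Simulation Conference, 2004.

[6] M. Goldberger, *Fundamental limitations of fixed-budget best-arm identification*, arXiv:2607.11635, 2026.

[7] A. Janon, T. Klein, A. Lagnoux, M. Nodet, and C. Prieur, *Asymptotic normality and efficiency of two Sobol index estimators*, ESAIM Probab. Stat., 18 (2014), pp. 342–364.

[8] E. Kaufmann, O. Cappé, and A. Garivier, *On the complexity of best-arm identification in multi-armed bandit models*, J. Mach. Learn. Res., 17 (2016), pp. 1–42.

[9] T. Klein, A. Lagnoux, P. Rochet, and T. M. N. Nguyen, *Asymptotic efficiency for Sobol' and Cramér-von Mises indices under two designs of experiments*, arXiv:2407.15468, 2024.

[10] H. M. Kouye and G. Mazo, *Regularizing nested Monte Carlo Sobol' index estimators to balance the trade-off between explorations and repetitions in global sensitivity analysis of stochastic models*, arXiv:2210.08807.

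[11] G. Mazo, *A tradeoff between explorations and repetitions for estimators of two global sensitivity indices in stochastic models induced by probability measures*, SIAM/ASA J. Uncertain. Quantif., 9 (2021). Numbering follows the preprint hal-02113448.

[12] C. McDiarmid, *On the method of bounded differences*, in Surveys in Combinatorics, Cambridge University Press, 1989, pp. 148–188.

[13] K. L. Morgan and D. B. Rubin, *Rerandomization to improve covariate balance in experiments*, Ann. Statist., 40 (2012), pp. 1263–1282.

[14] M. D. Morris, L. M. Moore, and M. D. McKay, *Using orthogonal arrays in the sensitivity analysis of computer models*, Technometrics, 50 (2008), pp. 205–215.

[15] Y. Sun, D. W. Apley, and J. Staum, *Efficient nested simulation for estimating the variance of a conditional expectation*, Oper. Res., 59 (2011), pp. 998–1007.

[16] J. Warga, *Optimal Control of Differential and Functional Equations*, Academic Press, 1972.

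[17] J. Zhang and X. Chen, *Nested simulation methods for Sobol' index estimation: bias correction, budget allocation, and Latin hypercube sampling*, arXiv:2607.05809, 2026.

[18] P. Zinterhof, *Über einige Abschätzungen bei der Approximation von Funktionen mit Gleichverteilungsmethoden*, Sitzungsber. Österr. Akad. Wiss. Math.-Natur. Kl. II, 185 (1976), pp. 121–132.
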